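# Competing with All Linear Controllers of Bounded Gain in Full-Information Disturbance Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-frequency design yields linear controllers that are excellent on one band and poor on others, and frequency-dependent switching tries to select the right one at runtime. This paper determines how well such a selection can be made. The plant is known, finite-dimensional and regular in the usual linear-quadratic sense, and the controller reads the disturbance causally. Cost is the output energy in excess of the noncausal optimum. The comparators are all linear time-invariant controllers, of any order, whose cost is at most $\gamma^2$ times the disturbance energy.

For a scalar disturbance we construct one reset controller whose cost, on every finite-energy disturbance, is at most $\rho^2$ times that of the best comparator for that disturbance. There is no additive term. Here $\rho$ is any number above $3\gamma/\underline\sigma$, where $\underline\sigma$ is the smallest Hankel singular value of the anticausal part of the optimal control law. Once $\gamma$ exceeds the largest Hankel singular value, linear growth in $\gamma$ is unavoidable, and no linear controller, even a time-varying one, has a finite ratio. For vector disturbances we identify the exact threshold in $\gamma$ for the existence of a finite ratio. The controller solves an infinite-dimensional convex program at each reset.

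## I. Introduction

Since the work of Zames [2], disturbance attenuation has been posed as the minimization of a worst-case gain. When the disturbance is known to occupy a given band, the generalized Kalman–Yakubovich–Popov (gKYP) lemma [3] allows the gain to be reduced on that band alone. The reduction is paid for at other frequencies [4], so a wrong guess about the band is costly.

Zhang, Heiland, Benner and Du [1] proposed to keep several gKYP designs and to switch among them by comparing frequency-dependent power functions. Their aim is a controller that performs almost like the design best suited to the actual disturbance, both globally and over short windows. Their bounds contain trajectory-dependent residues and assume that no sliding occurs. This leaves a basic question. *Can one causal controller stay within a fixed factor of the best linear design for each disturbance, without a residue, even when every design of admissible gain is in the pool?*

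Earlier work gives reasons for doubt. Nonlinear control does not improve a single $H_\infty$ specification for a linear plant [5], and a qualitative waterbed effect persists for nonlinear systems [6]. Positive results use other criteria:

- Switching and minimax adaptive control treat finitely many models, with asymptotic or worst-case-gain guarantees [7], [8].
- Online control and prediction compete with large policy classes, but for bounded disturbances and with an additive regret that grows with the horizon [9]–[11].
- Competitive and regret-optimal control compare with the noncausal optimum and lead to linear controllers [12]–[14]; see also [15]. Their ratio concerns total cost, and is infinite when the noncausal optimum is zero and cannot be attained causally.
- Bounded multiplicative regret is known for a scalar stochastic system with one unknown parameter [16].

In this paper we answer the question for controllers that read the disturbance causally. Theorem 1 constructs the controller and applies to every regular plant with a scalar disturbance. Its ratio does not depend on the horizon, the size of the disturbance, or the number and order of the comparators. Theorem 2 shows that the order in $\gamma$ is optimal and that nonlinearity is necessary. For the sensitivity problem of a stable, biproper, non-minimum phase scalar plant without imaginary zeros, the best ratio lies between $\gamma/\sqrt2$ and $3\gamma$, whatever the plant. Theorem 3 locates the existence threshold for vector disturbances.

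The proof borrows three ideas. The reset rule is a form of worst-case certainty equivalence [17]. The energy function is chosen as in Burkholder's method, which was brought to online learning in [18]. Products of filters play a related role in adaptive denoising [19]. The new step is Proposition 1, in which a determinant identity eliminates the disturbance and makes the problem uniformly convex.

Section II states the problem, Section III presents the controller, and Section IV proves the limits. Section V gives an example and Section VI concludes.

*Notations:* Signals are real and belong to $L_2(\mathbb R)$, with norm $\|\cdot\|$ and Fourier transform $\hat{\ }$. Transfer functions are real and act as Fourier multipliers; those in $H_\infty$ are causal. The space $\mathcal F_t$ consists of the signals that vanish before time $t$, and $\Pi_t$ is truncation to $(-\infty,t]$. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\mathbf e_i$ for the unit vectors. The multiplier $1_\Omega$ restricts the spectrum to a symmetric set $\Omega$. For outer functions see [21].

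## II. Preliminaries and Problem Statements

### A. The excess signal

Consider
$$\dot x=Ax+B_1d+B_2u,\qquad z=Cx+D_1d+D_2u,\qquad x(0)=0, \tag{1}$$
with $d\in\mathcal F_0$, $d(t)\in\mathbb R^m$ and $u(t)\in\mathbb R^p$. We assume that the plant is *regular*: $(A,B_2)$ is stabilizable, $D_2^TD_2=I$ after scaling $u$, and $\begin{bmatrix}A-\jmath\omega I&B_2\\ C&D_2\end{bmatrix}$ has full column rank for all $\omega$.

The controller reads $d$ causally. If $B_1$ has full column rank, $d$ is determined by $u$ and the signals $x,\dot x$ that are used in [1].

Let $X$ be the stabilizing solution of the linear-quadratic Riccati equation, and put $F=-(B_2^TX+D_2^TC)$, $A_F=A+B_2F$ and $C_F=C+D_2F$. The substitution
$$u=Fx-D_2^TD_1d+v$$
gives $z=T_1d+T_2v$ with $T_1,T_2\in H_\infty$ and $T_2^*T_2=I$ [20]. Moreover,
$$R:=T_2^*T_1=-B_2^T(sI+A_F^T)^{-1}(XB_1+C_F^TD_1).$$
Hence
$$\|z\|^2=\|(I-T_2T_2^*)T_1d\|^2+\|\zeta\|^2,\qquad \zeta:=Rd+v. \tag{2}$$
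The first term is the noncausal optimum. We call $\zeta$ the *excess signal*. If $z$ and $u$ have the same dimension, then $\|z\|=\|\zeta\|$.

We exclude the trivial case $R=0$. Let $(A_R,B_R,C_R)$ be a minimal realization of $R$, of order $n$. The eigenvalues of $A_R$ lie in the open right half-plane, and
$$Rd=C_R\eta_d,\qquad \eta_d(t)=-\int_t^\infty e^{A_R(t-\tau)}B_Rd(\tau)\,d\tau .$$
We use the norm $|\eta|_o^2=\int_{-\infty}^0|C_Re^{A_R\tau}\eta|^2d\tau$ on $\mathbb R^n$. The Hankel operator $H_Rf=\Pi_0Rf$, $f\in\mathcal F_0$, has rank $n$. Its largest and smallest nonzero singular values are $\bar\sigma$ and $\underline\sigma$.

Let $\Theta(s)=\prod_i(s-s_i)/(s+\bar s_i)$, where the $s_i$ are the roots of the minimal polynomial of $A_R$. Then $N:=\Theta R\in H_\infty$. We write $G\equiv G'$ if $G-G'\in\Theta H_\infty$. For scalar signals, put $K=\mathcal F_0\ominus\Theta\mathcal F_0$, with orthogonal projection $P_K$. If $m=1$, then $A_R$ is cyclic and $\dim K=n$.

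### B. Revisit of linear frequency-dependent design

A stabilizing linear time-invariant (LTI) controller has the form $v=Qd$ with $Q\in H_\infty$, rational or not. Its closed loop is $G_Q=T_1+T_2Q$, and its excess signal is $Ed$ with $E=R+Q$.

**Definition 1.** The comparators of level $\gamma$ are
$$\mathcal E_\gamma=\{E\in R+H_\infty:\ \|E\|_\infty\le\gamma\}.$$

Since $E=T_2^*G_Q$, this class contains every design with $\|G_Q\|_\infty\le\gamma$. Note that $E\in R+H_\infty$ if and only if $\Theta E\equiv N$. By Nehari's theorem [20], $\mathcal E_\gamma$ is nonempty exactly when $\gamma\ge\bar\sigma$. Fix $E_\circ\in\mathcal E_{\bar\sigma}$.

Band-selective comparators are obtained as follows. Let $g\ge1$, and let $\Gamma$ be a conjugation-symmetric subset of the unit circle with normalized measure $\theta\in(0,1)$. Let $\psi$ be the outer function on the disc with modulus $g^{-(1-\theta)/\theta}$ on $\Gamma$ and $g$ elsewhere. The mean of $\log|\psi|$ is zero, so we can take $\psi(0)=1$. Put $\Psi_\Gamma=\psi\circ\Theta$. Then $\Psi_\Gamma^{\pm1}\in H_\infty$ and $\Psi_\Gamma^{\pm1}\equiv1$. For $g=\gamma/\bar\sigma$,
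$$E_\Gamma:=E_\circ\Psi_\Gamma\in\mathcal E_\gamma,\qquad \|E_\Gamma(\jmath\omega)\|\le\bar\sigma g^{-(1-\theta)/\theta}\ \text{ on }\ \Omega_\Gamma:=\{\omega:\Theta(\jmath\omega)\in\Gamma\}. \tag{3}$$

### C. Problem statement

A *controller* is any causal map $d\mapsto v$ from $\mathcal F_0$ to $\mathcal F_0$. It may be nonlinear, time-varying and discontinuous.

**Definition 2.** A controller has *ratio $\rho$ at level $\gamma$* if
$$\|\zeta\|\le\rho\,\|Ed\|\qquad\text{for all }d\in\mathcal F_0\text{ and all }E\in\mathcal E_\gamma .$$
The infimum of the attainable ratios is $\rho^*(\gamma)$, which may be infinite.

We address the following versions of the two objectives in [1].

- **(P.1) Global performance.** Decide when $\rho^*(\gamma)$ is finite, and find its size.
- **(P.2) Localized performance.** Compete, at each time, with the comparator best suited to the local spectrum of the disturbance.

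## III. Frequency-Dependent Reset Control

### A. A frequency-dependent energy function

Throughout this section $\gamma\ge\bar\sigma$, and we assume that there is
$$Y\in H_\infty^{m\times p}\quad\text{with}\quad YN\equiv I. \tag{4}$$
For a scalar disturbance this is no restriction.

**Lemma 1.** *If $m=1$, then (4) holds with $\|Y\|_\infty\le1/\underline\sigma$.*

**Proof.** We use the Toeplitz corona theorem [22]. It states that if $f_i\in H_\infty$ satisfy $\sum_i\|(I-\Pi_0)\bar f_ik\|^2\ge\beta^2\|k\|^2$ for all $k\in\mathcal F_0$, then there are $y_i\in H_\infty$ with $\sum y_if_i=1$ and $\sum|y_i|^2\le\beta^{-2}$.

The Hankel operator of the row $R^T$ has the same nonzero singular values as $H_R$, because transposition exchanges the two Gramians. It equals $\Theta^{-1}P_KN^T$ and has rank $n$, so its range is $\Theta^{-1}K$. Therefore
$$\|(I-\Pi_0)\bar Nk\|=\|H_{R^T}^*\Theta^{-1}k\|\ge\underline\sigma\|k\|,\qquad k\in K.$$
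For $k=k_1+k_2\in K\oplus\Theta\mathcal F_0$ we obtain
$$\|(I-\Pi_0)\bar Nk\|\ge\underline\sigma\|k_1\|-\|N\|_\infty\|k_2\|,\qquad \|(I-\Pi_0)\bar\Theta k\|=\|k_2\|.$$
So for each $\beta<\underline\sigma$, the theorem applies to the entries of $N$ together with a large multiple of $\Theta$. This gives $YN\equiv1$ with $\|Y\|_\infty\le1/\beta$. Averaging $Y(s)$ with $\overline{Y(\bar s)}$ makes $Y$ real. A locally uniform subsequential limit as $\beta\uparrow\underline\sigma$ finishes the proof. ∎

The controller reasons about three unknowns: a comparator $E$, its excess signal $a$, and the vector $\eta=\eta_d(t)$ that summarizes the future disturbance.

**Definition 3.** A triple $(E,a,\eta)\in\mathcal E_\gamma\times L_2(\mathbb R)\times\mathbb R^n$ is *consistent at time $t\ge0$* if
$$a(\tau)=(E\,\Pi_td)(\tau)+C_Re^{A_R(\tau-t)}\eta\qquad\text{for a.e. }\tau\le t. \tag{5}$$
The *energy function* and its least consistent value are
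$$\Phi(E,a)=\frac1{2\pi}\int_{\mathbb R}\frac{18\,|\hat a(\omega)|^2}{3-|E(\jmath\omega)|^2/(m\gamma^2)}\,d\omega,$$
$$V_t(\eta)=\inf\{\Phi(E,a):(E,a,\eta)\text{ is consistent at }t\}.$$

The consistent triples form a convex set that depends only on $\Pi_td$. Since $|E|^2\le m\gamma^2$, we have $0\le\Phi(E,a)\le9\|a\|^2$. In particular, $V_t$ is finite on $\mathbb R^n$.

Call $\tilde d\in\mathcal F_0$ a *continuation at $(t,\eta)$* if $\Pi_t\tilde d=\Pi_td$ and $\eta_{\tilde d}(t)=\eta$. Continuations exist for every $\eta$ by controllability. Because $E-R$ is causal, for any continuation (5) is equivalent to
$$\Pi_ta=\Pi_tE\tilde d. \tag{6}$$

**Proposition 1 (Uniform convexity).** *Let $c=\sqrt m\,(\gamma\|Y\|_\infty)^m$. For every $d$ and $t$, the function $c^2V_t(\eta)-|\eta|_o^2$ is convex.*

**Proof.** Take a segment of consistent triples with direction $(\Delta E,\Delta a,\Delta\eta)$, and let $(E,a,\eta)$ be any point on it. Note that $\Delta E\in H_\infty$. Put $Z=E/(\gamma\sqrt m)$, so that $|Z|\le1$.

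*Step 1: eliminating the disturbance.* Define
$$S=Y\Theta E,\qquad \delta=\det S,\qquad M=\operatorname{adj}(S)\,Y\Theta .$$
By (4), $\delta\equiv1$. Also $M\in\Theta H_\infty$ and $ME=\delta I$.

Write $a=E\Pi_td+r$ and $\Delta a=\Delta E\,\Pi_td+\Delta r$. By (6), $r=Ef+f'$ with $f,f'\in\mathcal F_t$, so $\Theta r\in\mathcal F_t$. Subtracting this relation at the two endpoints gives $\Theta\Delta r\in\mathcal F_t$. In the signal
$$w:=\delta\,\Delta a-\Delta E\,Ma=\Delta r+(\delta-1)\Delta r-\Delta E\,Mr$$
the terms containing $\Pi_td$ have cancelled. The last two terms lie in $\mathcal F_t$. Thus $\Pi_tw=\Pi_t\Delta r$, and by (5) this has norm $|\Delta\eta|_o$.

On the imaginary axis,
$$|\delta|\le\|Y\|_\infty^m\gamma^{m-1}|E|=c|Z|,\qquad \|M\|\le\|Y\|_\infty^m\gamma^{m-1}.$$
Consequently
$$|\Delta\eta|_o^2\le\|w\|^2\le\frac{c^2}{2\pi}\int\big(|Z||\Delta\hat a|+|\hat a||\Delta Z|\big)^2d\omega. \tag{7}$$

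*Step 2: curvature of the integrand.* Fix $\omega$, let $b=3-|Z|^2$, and let primes denote derivatives along the segment. Then $|b'|\le2|Z||\Delta Z|$ and $b''=-2|\Delta Z|^2$. Differentiation gives
$$\frac12\Big(\frac{|\hat a|^2}{b}\Big)''=y_1^2+y_2^2,\qquad y_1=\frac{|\Delta\hat a-\hat a\,b'/b|}{\sqrt b},\quad y_2=\frac{|\hat a||\Delta Z|}{b}.$$
Since $|\Delta\hat a|\le\sqrt b\,y_1+2|Z|y_2$, we have
$$|Z||\Delta\hat a|+|\hat a||\Delta Z|\le|Z|\sqrt b\;y_1+(3+|Z|^2)\,y_2 .$$
The squares of the two coefficients add up to $9+9|Z|^2\le18$. By the Cauchy–Schwarz inequality,
$$\big(|Z||\Delta\hat a|+|\hat a||\Delta Z|\big)^2\le\frac12\Big(\frac{18|\hat a|^2}{b}\Big)''. \tag{8}$$

*Step 3.* We may differentiate $\Phi$ under the integral, because $b\ge2$ and $Z,\Delta Z$ are bounded. Then (7) and (8) give $c^2\Phi''\ge2|\Delta\eta|_o^2$. So $c^2\Phi(E,a)-|\eta|_o^2$ is jointly convex on the consistent triples. Taking the infimum over $(E,a)$ preserves convexity. ∎

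**Remark 1.** The constant $c$ is independent of the observed disturbance. This is why no amplitude bound, excitation condition or additive residue appears below.

### B. Reset logic and system configuration

Fix a dwell time $h>0$ and let $t_k=kh$. Put
$$\kappa=\max_{\eta\ne0}\frac{|e^{A_Rh}\eta|_o}{|\eta|_o}.$$
Then $\kappa>1$, and $\kappa\to1$ as $h\to0$. The definition of $|\cdot|_o$ gives
$$\int_0^h|C_Re^{A_R\tau}\eta|^2d\tau\le(\kappa^2-1)|\eta|_o^2. \tag{9}$$

Let $\ell_t(\eta)=\|\Pi_t(R\tilde d+v)\|^2$, where $\tilde d$ is any continuation at $(t,\eta)$. This is the cost incurred so far if the future turns out to be $\eta$. It is known at time $t$, and it equals $|\eta|_o^2$ plus an affine function of $\eta$.

The controller runs a copy of $R$ forward in time and resets it periodically:
$$v=-C_R\xi,\qquad \dot\xi=A_R\xi+B_Rd\quad\text{on }[t_k,t_{k+1}), \tag{10}$$
$$\xi(t_k)=\xi_k:=\arg\max_{\eta\in\mathbb R^n}U_k(\eta),\qquad U_k:=\ell_{t_k}-\kappa^2c^2V_{t_k}. \tag{11}$$

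**Theorem 1.** *Let $\gamma\ge\bar\sigma$, assume (4), and put $\rho=3\kappa\sqrt m\,(\gamma\|Y\|_\infty)^m$.*

*(1) The law (10)–(11) is well defined and causal. For all $d\in\mathcal F_0$, $E\in\mathcal E_\gamma$ and $T\ge0$,*
$$\|\Pi_T\zeta\|\le\rho\,\|\Pi_TEd\|. \tag{12}$$

*(2) The maps from $d$ to $x$, $u$ and $\xi$ have finite $L_2$ gain. The controller has ratio $\rho$ at level $\gamma$, and*
$$\|z\|\le\rho\,\|G_Qd\|\qquad\text{whenever }\|G_Q\|_\infty\le\gamma. \tag{13}$$

*In particular, by Lemma 1, $\rho^*(\gamma)\le3\gamma/\underline\sigma$ for every regular plant with $m=1$.*

**Proof of statement (1).** By Proposition 1, $U_k+(\kappa^2-1)|\cdot|_o^2$ is finite and concave. So $U_k$ has a unique maximizer, and
$$U_k(\eta)+(\kappa^2-1)|\eta-\xi_k|_o^2\le U_k(\xi_k)\qquad\text{for all }\eta. \tag{14}$$

Let $\tilde d$ be a continuation at $(t_k,\eta)$ that agrees with $d$ up to $t_{k+1}$. On $[t_k,t_{k+1})$, the functions $\eta_{\tilde d}$ and $\xi$ solve the same differential equation. Hence
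$$(R\tilde d+v)(\tau)=C_Re^{A_R(\tau-t_k)}(\eta-\xi_k)$$
on that interval. By (9) and (14),
$$\|\Pi_{t_{k+1}}(R\tilde d+v)\|^2\le\ell_{t_k}(\eta)+(\kappa^2-1)|\eta-\xi_k|_o^2\le U_k(\xi_k)+\kappa^2c^2V_{t_k}(\eta). \tag{15}$$

We show by induction that $U_k\le0$. Since $\Pi_0d=0$, the function $U_0$ is even and concave with $U_0(0)=0$. Thus $U_0\le0$.

Suppose that $U_k\le0$, and fix $\eta^+\in\mathbb R^n$. Choose a continuation $\tilde d$ at $(t_{k+1},\eta^+)$ and put $\eta=\eta_{\tilde d}(t_k)$. By (6), if $(E,a,\eta^+)$ is consistent at $t_{k+1}$, then $(E,a,\eta)$ is consistent at $t_k$. So $V_{t_k}(\eta)\le V_{t_{k+1}}(\eta^+)$. The left side of (15) is $\ell_{t_{k+1}}(\eta^+)$, and therefore $U_{k+1}(\eta^+)\le0$.

Now take $\tilde d=d$ and $\eta=\eta_d(t_k)$. For every $E\in\mathcal E_\gamma$, the triple $(E,\Pi_{t_k}Ed,\eta)$ is consistent at $t_k$. So (15) yields
$$\|\Pi_{t_{k+1}}\zeta\|^2\le9\kappa^2c^2\|\Pi_{t_k}Ed\|^2 .$$
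This implies (12) for $T\in[t_k,t_{k+1}]$.

**Proof of statement (2).** Letting $T\to\infty$ gives the ratio, and in particular $\|\zeta\|\le\rho\bar\sigma\|d\|$. Thus $v=\zeta-Rd$ has finite gain, and so do $x$ and $u$ because $A_F$ is Hurwitz.

On each dwell interval, $\eta_d-\xi$ is a free motion of the observable pair $(C_R,A_R)$ with output $\zeta$. Its energy there is at most a fixed multiple of that of $\zeta$. So $\xi$ has finite gain too.

Finally, $Y\Theta E_\circ$ equals $I$ at the zeros of $\Theta$, so $\gamma\|Y\|_\infty\ge1$ and $\rho\ge1$. Then (13) follows from (2). ∎

The controller is given no frequency band, yet it serves all bands at once. Let $\alpha=\|1_\Omega d\|^2/\|d\|^2$ be the dominance degree of a symmetric band $\Omega$, as in [1]. A band may be a finite union of intervals.

**Corollary 1 (All bands).** *In Theorem 1 put $g=\gamma/\bar\sigma$. For every $\theta\in(0,1)$, every band with $\frac1{2\pi}\int_\Omega|\Theta'(\jmath\omega)|d\omega\le\theta$, and every $d\ne0$,*
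$$\frac{\|\zeta\|^2}{\|d\|^2}\le\rho^2\bar\sigma^2\min\big\{1,\ \alpha g^{-2(1-\theta)/\theta}+(1-\alpha)g^2\big\}.$$

**Proof.** The set $\Theta(\jmath\Omega)$ lies in a symmetric set $\Gamma$ of measure $\theta$. Compare with $E_\circ$ and with $E_\Gamma$ from (3). ∎

Because (13) has no residue, it survives exponential weighting. This solves (P.2).

**Corollary 2 (Localized performance).** *Let $\nu>0$, and suppose that Theorem 1 applies, with ratio $\rho$, to the plant in which $A$ is replaced by $A+\nu I$. Feed that controller with $e^{\nu t}d(t)$, and apply $e^{-\nu t}$ times its output $u$ to (1). Let $\mathcal D_T$ be the Fourier transform of $e^{-\nu|t-T|}d(t)$, and put*
$$\Lambda(T)=\inf_G\frac1{2\pi}\int|G(\jmath\omega)\mathcal D_T(\omega)|^2d\omega,$$
*where $G$ ranges over the LTI closed loops of the shifted plant with $\|G\|_\infty\le\gamma$. Then*
$$\int_0^Te^{-2\nu(T-t)}|z(t)|^2dt\le\rho^2\Lambda(T)\quad\text{for all }T\ge0,\qquad \|z\|^2\le2\nu\rho^2\int_0^\infty\Lambda(T)\,dT .$$

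**Proof.** The shifted loop has output $e^{\nu t}z(t)$. Up to time $T$ its input agrees with $e^{\nu T}e^{-\nu|t-T|}d(t)\in\mathcal F_0$. Causality and (13) give the first bound. Integration over $T$ gives the second. ∎

**Remark 2.** The function $\mathcal D_T$ is a short-time Fourier transform of $d$. The comparator is chosen afresh for each $T$ and pays nothing for changing.

## IV. Limits of Frequency-Dependent Control

### A. Optimality of the ratio

The lower bounds use disturbances that have the same past.

**Lemma 2.** *Let $W_1,W_2\in L_\infty$. Suppose that a controller satisfies $\|\zeta\|\le\|W_id\|$ for $i=1,2$ and all $d\in\mathcal F_0$. If $d_1,d_2\in L_2(\mathbb R)$ and $f=d_1-d_2\in\mathcal F_0$, then*
$$\|H_Rf\|\le\|W_1d_1\|+\|W_2d_2\|.$$

**Proof.** Let $d^{[T]}(t)=d(t-T)$ for $t\ge0$, and zero otherwise. Then $\|Wd^{[T]}\|\to\|Wd\|$ as $T\to\infty$, for every $W\in L_\infty$. The signals $d_1^{[T]}$ and $d_2^{[T]}$ agree up to time $T$, and so do the resulting controls. Hence $\Pi_T(\zeta_1-\zeta_2)=\Pi_TRf^{[T]}$, which has norm $\|H_Rf\|$. Apply the triangle inequality and let $T\to\infty$. ∎

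**Theorem 2.** *Let $\gamma>\bar\sigma$.*

*(1) No linear controller, time-varying or not, has a finite ratio at level $\gamma$.*

*(2) A controller with finite ratio $\rho$ at level $\gamma$ satisfies $\rho\ge\gamma/(\sqrt2\,\bar\sigma)$. Its $L_2$ gain from $d$ to $\zeta$ is at least $\gamma$.*

*(3) Let $m=p=1$, and suppose that $\Theta E_0$ is invertible in $H_\infty$ for some $E_0\in\mathcal E_\gamma$. Then*
$$\frac{\gamma}{\sqrt2\,\underline\sigma}\le\rho^*(\gamma)\le\frac{3\gamma}{\underline\sigma}.$$

*(4) If $R=(\Theta^{-1}-1)I_m$ and $\gamma>2$, then*
$$\tfrac12\big[(\gamma/2)^m-(\gamma/2)^{m-2}\big]\le\rho^*(\gamma)\le3\sqrt m\,\gamma^m .$$

The upper bounds follow from Theorem 1, with $Y=I$ in statement (4). For the lower bounds, let $f_\circ\in\mathcal F_0$ be a unit vector with $\|H_Rf_\circ\|=\bar\sigma$. Except in statement (4), put $g=\gamma/\bar\sigma$.

**Proof of statement (1).** Partition the circle into $q\ge2$ symmetric sets $\Gamma_i$ of measure $1/q$, and put $f_i=1_{\Omega_{\Gamma_i}}f_\circ$. Then $f_\circ^{[T]}=\sum_if_i^{[T]}$.

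A linear causal controller does not respond to $f_\circ^{[T]}$ before time $T$, so the excess signal has norm at least $\bar\sigma$. If its ratio is $\rho$, then linearity, (3) and $T\to\infty$ give
$$\bar\sigma\le\rho\sum_i\|E_{\Gamma_i}f_i\|\le\rho\bar\sigma g^{1-q}\sqrt q .$$
This fails for large $q$.

**Proof of statement (2).** Take $q=2$ above and apply Lemma 2 with $W_i=\rho E_{\Gamma_i}$, $d_1=f_1$ and $d_2=-f_2$. This gives $\bar\sigma\le\sqrt2\rho\bar\sigma/g$, which is the first claim.

Let $\gamma'$ be the gain, and put $f=\Psi_\Gamma^{-1}f_\circ$. Since $\Psi_\Gamma^{-1}\equiv1$, we have $H_Rf=H_Rf_\circ$. Apply Lemma 2 with $W_1=\gamma'I$, $W_2=\rho E_\Gamma$, $d_1=f-1_{\Omega_\Gamma}f$ and $d_2=-1_{\Omega_\Gamma}f$:
$$\bar\sigma\le\gamma'/g+\rho\bar\sigma\|1_{\Omega_\Gamma}f_\circ\|.$$
Shrinking $\Gamma$ to the point $1$ yields $\gamma'\ge\gamma$.

**Proof of statement (3).** Put $G_0=\Theta E_0$ and $\mu(\omega)=\log(\gamma/|G_0(\jmath\omega)|)$. The function $\mu$ is even, bounded and nonnegative. For an even measurable sign $\epsilon(\omega)=\pm1$, the outer function $\Psi$ with modulus $e^{\epsilon\mu}$ is given by
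$$\log\Psi(s)=\frac2\pi\int_0^\infty\frac{s\,\epsilon(\omega)\mu(\omega)}{s^2+\omega^2}\,d\omega .$$

We want $\log\Psi$ to vanish at the zeros of $\Theta$, with multiplicity. This requires $\int\epsilon\,d\mathbf m=0$ for a certain finite-dimensional nonatomic vector measure $\mathbf m$. By Lyapunov's theorem the range of such a measure is convex [23]. So some set carries half of the total measure, and a suitable $\epsilon$ exists.

Then $\Psi^{\pm1}\equiv1$ and $E_0\Psi^{\pm1}\in\mathcal E_\gamma$. At almost every frequency, one of these two comparators has modulus $|G_0|^2/\gamma$. Splitting $f\in\mathcal F_0$ according to the sign of $\epsilon$, Lemma 2 gives
$$\|P_KG_0f\|=\|H_Rf\|\le\sqrt2\,\rho\,\|G_0^2f\|/\gamma .$$

The singular values of $\mathsf G=P_KG_0|_K$ are the Hankel singular values of $R$, and $\mathsf G^{-1}=P_KG_0^{-1}|_K$. Taking $f=G_0^{-2}k$ with $k\in K$ gives $1/\underline\sigma=\|\mathsf G^{-1}\|\le\sqrt2\rho/\gamma$.

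**Proof of statement (4).** Let $\Psi=\Psi_\Gamma$ with $\theta=1/2$ and $g=\gamma/2$. Let $L$ be the $m\times m$ matrix with ones on the subdiagonal and zeros elsewhere. Put
$$S_\pm=\operatorname{diag}(1,\dots,1,\Psi^{\pm1})-g\Theta L .$$
Then $S_\pm\equiv I\equiv N$ and $\|S_\pm\|_\infty\le\gamma$, so $\Theta^{-1}S_\pm\in\mathcal E_\gamma$.

For a scalar $\chi\in L_2(\mathbb R)$, let $d_\pm=S_\pm^{-1}\mathbf e_1\chi$. Forward substitution gives
$$d_+-d_-=(g\Theta)^{m-1}(\Psi^{-1}-\Psi)\chi\,\mathbf e_m .$$
Since $|\Psi^{-1}-\Psi|\ge g-g^{-1}$, we can make this equal to $k\mathbf e_m$, for a unit vector $k\in K$, with $\|\chi\|\le(g^m-g^{m-2})^{-1}$. Here $\|H_R(k\mathbf e_m)\|=1$, so Lemma 2 gives $1\le2\rho\|\chi\|$. ∎

**Remark 3.** The hypothesis of statement (3) holds for all large $\gamma$ if $N$ has the same sign at all real zeros of $\Theta$. Indeed, take $\Theta E_0=\pm\exp\varphi$, where $\varphi\in H_\infty$ interpolates $\log(\pm N)$ at the zeros of $\Theta$. For such plants the largest Hankel singular value fixes the optimal regret, as in [14], while the smallest fixes the price of not knowing the spectrum.

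**Remark 4.** By statement (2), no controller has a finite ratio at every level. So $\gamma$ must be chosen in advance.

### B. Existence for vector disturbances

We now drop assumption (4). Call $E\in R+H_\infty$ *degenerate* if $\operatorname{rank}E(\jmath\omega)<m$ for almost all $\omega$. Such a comparator has zero cost on some nonzero disturbance. Let $\gamma_c$ be the infimum of $\|E\|_\infty$ over the degenerate $E$, with $\gamma_c=\infty$ if there are none.

**Theorem 3.** *For every regular plant with $R\neq0$:*

*(1) $\rho^*(\gamma)<\infty$ if $\bar\sigma\le\gamma<\gamma_c$;*

*(2) $\rho^*(\gamma)=\infty$ if $\gamma>\gamma_c$.*

**Proof of statement (1).** Let $E\in\mathcal E_\gamma$, and let $\sigma_m(E)$ be its $m$-th singular value on the axis. Every $m\times m$ minor of $\Theta E$ lies in $H_\infty$ and is bounded on the axis by $\gamma^{m-1}\sigma_m(E)$. At least one minor is nonzero. Hence there is an outer function $o_E$ with modulus $\sigma_m(E)\le\gamma$, and all minors are bounded by $\gamma^{m-1}|o_E|$ throughout the right half-plane.

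We claim that $\inf_E|o_E(1)|>0$. Otherwise, Harnack's inequality for $\log(\gamma/|o_E|)$ gives a sequence with $o_{E_k}\to0$ locally uniformly. A subsequence of $\Theta E_k$ converges locally uniformly to some $G\equiv N$ with $\|G\|_\infty\le\gamma$, and all $m\times m$ minors of $G$ vanish. This contradicts $\gamma<\gamma_c$.

By Harnack's inequality again, $1/o_E$ is bounded near the zeros of $\Theta$, uniformly in $E$. Hermite interpolation then gives $y_E\in H_\infty$ with $y_Eo_E\equiv1$ and $\|y_E\|_\infty\le\beta$, where $\beta$ is independent of $E$.

Put $R'=(\Theta^{-1}-1)I_m$. The function $E'=\Theta^{-1}y_Eo_EI_m$ is a comparator of level $\beta\gamma$ for $R'$, and $\|E'd\|\le\beta\|Ed\|$. The proof of (12) involves only $R$, so it applies to $R'$ with $Y=I$. It yields one causal $v'$ and a finite $\rho'$ such that
$$\|R'd+v'\|\le\rho'\beta\|Ed\|\qquad\text{for all }E\in\mathcal E_\gamma .$$
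Set $v=N(v'-d)$. Then $Rd+v=N(R'd+v')$, so this controller has ratio $\|N\|_\infty\rho'\beta$.

**Proof of statement (2).** Take a degenerate $E_0$ with $\|E_0\|_\infty<\gamma$. By Cramer's rule there is a nonzero $q\in H_\infty^m$ with $E_0q=0$. Choose an entry $q_i\ne0$, with inner–outer factorization $q_i=q_{\rm in}q_{\rm out}$, and an index $l$ with $R\mathbf e_l\ne0$.

Put $J=I+\epsilon\Theta\mathbf e_l\mathbf e_i^T$. For small $\epsilon>0$, the function $E_1=E_0J^{-1}$ belongs to $\mathcal E_\gamma$. Since $q_{\rm out}\mathcal F_0$ is dense in $\mathcal F_0$, there is $\varphi\in\mathcal F_0$ such that $f=q_{\rm out}\varphi\,\mathbf e_l$ satisfies $H_Rf\ne0$.

Let $\chi=\varphi/(\epsilon\Theta q_{\rm in})\in L_2(\mathbb R)$, $d_0=q\chi$ and $d_1=Jq\chi$. Then $d_1-d_0=f$ and $E_0d_0=E_1d_1=0$. If some controller had a finite ratio, Lemma 2 would give $H_Rf=0$, a contradiction. ∎

**Remark 5.** If there are more disturbance channels than control inputs, every comparator is degenerate. Then $\rho^*(\gamma)=\infty$ for all $\gamma>\bar\sigma$.

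## V. Example

Consider the sensitivity problem $z=d+Pu$. Let $P$ be scalar, rational and stable, with $P(\infty)=1$, no imaginary zeros and at least one right half-plane zero. Then $\Theta$ is the inner factor of $P$, $R=\Theta^{-1}-1$, and all Hankel singular values equal one. Also $\|\zeta\|=\|z\|$, and the comparators correspond to the sensitivity functions $S$ with $\|S\|_\infty\le\gamma$. Theorems 1 and 2 give
$$\gamma/\sqrt2\le\rho^*(\gamma)\le3\gamma\qquad(\gamma>1),$$
regardless of the number and location of the zeros.

For a numerical instance, take $P=(s-1)/(s+1)$, $\gamma=2$ and $h=\ln(7/6)$. Then $A_R=1$, $\kappa=7/6$ and $\rho=7$. Since $|\Theta'(\jmath\omega)|\le1/|\omega|$, every half-octave band $\Omega=\{\omega_0\le|\omega|\le\sqrt2\,\omega_0\}$ satisfies
$$\frac1{2\pi}\int_\Omega|\Theta'(\jmath\omega)|\,d\omega\le\frac{\ln2}{2\pi}<\frac19 .$$
By Corollary 1, for all $\omega_0>0$ simultaneously,
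$$\frac{\|z\|^2}{\|d\|^2}\le49\min\{1,\ 2^{-16}\alpha+4(1-\alpha)\}.$$

Thus one controller has $L_2$ gain at most $7$ and, as $\alpha\to1$, attenuates a disturbance in *any* half-octave band by more than 31 dB. Every LTI loop has $S(1)=1$, hence $\|S\|_\infty\ge1$, so none attenuates all of these bands uniformly.

## VI. Conclusion

For a regular plant with a measured scalar disturbance, the aim of frequency-dependent switching can be met without a residue and against all LTI designs of a given gain. The best ratio grows linearly with that gain, and above the minimal gain no linear controller attains a finite ratio. For vector disturbances, the existence threshold is the gain at which degenerate comparators appear.

The result establishes what is achievable and does not provide an efficient algorithm, since the reset rule solves an infinite-dimensional convex program over the whole past. A finite-memory implementation, measurement noise, the exact constant, and the endpoint $\gamma=\gamma_c$ remain open.

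## References

[1] J. Zhang, J. Heiland, P. Benner, X. Du, "Frequency-dependent switching control for disturbance attenuation of linear systems," arXiv:2306.01120, 2023.

[2] G. Zames, "Feedback and optimal sensitivity: Model reference transformations, multiplicative seminorms, and approximate inverses," *IEEE Trans. Autom. Control*, vol. 26, 1981.

[3] T. Iwasaki, S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[4] J. S. Freudenberg, D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[5] P. P. Khargonekar, K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[6] J. S. Shamma, "Performance limitations in sensitivity reduction for nonlinear plants," *Syst. Control Lett.*, vol. 17, pp. 43–47, 1991.

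[7] K. Poolla, J. S. Shamma, "Optimal asymptotic robust performance via nonlinear controllers," *Int. J. Control*, vol. 62, 1995.

[8] A. Rantzer, "Minimax adaptive control for a finite set of linear systems," *Proc. L4DC*, 2021.

[9] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh, "Online control with adversarial disturbances," *Proc. ICML*, 2019.

[10] C.-F. Pai, Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[11] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[12] G. Goel, B. Hassibi, "Competitive control," arXiv:2107.13657, 2021.

[13] O. Sabag, S. Lale, B. Hassibi, "Optimal competitive-ratio control," arXiv:2206.01782, 2022.

[14] O. Sabag, G. Goel, S. Lale, B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[15] G. Goel, N. Agarwal, K. Singh, E. Hazan, "Best of both worlds in online control: Competitive ratio and policy regret," arXiv:2211.11219, 2022.

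[16] J. Carruth, M. F. Eggl, C. Fefferman, C. W. Rowley, M. Weber, "Controlling unknown linear dynamics with bounded multiplicative regret," arXiv:2109.06350, 2021.

[17] T. Başar, P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed., Birkhäuser, 1995.

[18] D. J. Foster, A. Rakhlin, K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," *Proc. COLT*, 2018.

[19] A. Juditsky, A. Nemirovski, "Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[20] K. Zhou, J. C. Doyle, K. Glover, *Robust and Optimal Control*, Prentice Hall, 1996.

[21] J. B. Garnett, *Bounded Analytic Functions*, Academic Press, 1981.

[22] C. F. Schubert, "The corona theorem as an operator theorem," *Proc. Amer. Math. Soc.*, vol. 69, 1978.

[23] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, 1991, Theorem 5.5.
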